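# Existence and Construction of Efficient Parameter Expansions for Smooth Log-Concave Models

Claude

*Autonomous unpublished manuscript*

The parameter-expanded data augmentation (PX-DA) algorithm of Liu and Wu uses a group of transformations of the missing data to build a sampler that is no slower than ordinary data augmentation. Their theory does not say whether some group makes the sampler fast, or how to find one. We answer both questions when the joint posterior of the $p$ parameters and $n$ missing values is log-concave, with bounded curvature in the missing values. Let $\kappa$ be a condition number of the imputation step alone; it places no limit on the fraction of missing information. We prove that an explicit translation group of dimension at most $2p$ gives a relaxation time of at most $C\kappa$, with $C$ universal. In the worst case over these models, translation groups cannot improve the order $\kappa$, dimension $p+o(p)$ does not suffice, and every linear reparameterization can be slower by a factor of order $p$. If the imputation distributions are also uniformly strongly log-concave, then with probability .99 a single posterior draw determines, by convex optimization, a group whose relaxation time is polynomial in $p$ and $\kappa$. This yields a sampler that builds its own groups. From a start near the mode, the bound on its number of iterations involves neither $n$ nor the fraction of missing information. The proofs use the recent solutions of the slicing and Kannan–Lovász–Simonovits problems.

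KEY WORDS: Fraction of missing information; Gibbs sampler; Haar measure; Log-concavity; Maximal correlation; Poincaré inequality; Reparameterization; Translation group.

## 1. INTRODUCTION

The data augmentation (DA) algorithm of Tanner and Wong (1987) is slow when the imputed data say much more about the parameter than the observed data do. Liu and Wu (1999) and Meng and van Dyk (1999) proposed letting an extra parameter transform the imputed data. Liu and Wu showed that when the transformations form a group, the Haar prior is at least as good as any proper prior on that group and any reparameterization drawn from it. Hobert and Marchev (2008) and Khare and Hobert (2011) extended and refined these comparisons.

All of these results take the group as given, and they allow the gain to be negligible. Good groups have been found one model at a time, in a process that van Dyk and Meng (2001) describe as an art. The same holds for good parameterizations (Gelfand, Sahu, and Carlin 1995; Papaspiliopoulos, Roberts, and Sköld 2007; Yu and Meng 2011). This leaves a basic question. Must a slow DA algorithm have a small, simple group that removes its slowness? The size matters, because a group that can move the missing data anywhere merely restates the original sampling problem.

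We show that the answer is yes for jointly log-concave posteriors with bounded curvature in the missing data. Translating the missing data along their $2p$ leading posterior principal components gives a relaxation time of at most $C\kappa$. Here $\kappa$ compares the curvature of the imputation distribution with its own spread. The bound does not otherwise depend on $p$, on $n$, or on how slow the original algorithm is. The reason is that log-concavity lets a $p$-dimensional parameter move the missing data far in at most $2p$ directions, however nonlinear its effect may be.

Section 2 illustrates the issues, and Section 3 states the conditions and the results that we quote. Section 4 proves the existence theorem and its sharpness among translation groups. Section 5 shows, under a stronger convexity condition, how a sampler can find a good group by itself. Section 6 treats a logistic mixed model, and Section 7 discusses related work and limitations.

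## 2. THREE SMALL EXAMPLES

The observed data are fixed throughout, and every distribution is conditional on them. We write $\theta\in R^p$ for the parameter and $z\in R^n$ for the missing data. In this section $\theta\sim N(0,I)$.

Suppose first that $z=B\theta+e$ with independent $e\sim N(0,I)$. The DA algorithm has relaxation time $1+\|B\|^2$, which can be arbitrarily large. But $z-B\theta$ is independent of $\theta$, so translation along the column space of $B$ produces independent draws. Up to affine changes of variables, the introductory example of Liu and Wu is the case $n=p=1$.

Next let $p=1$ and $z_i=a\,h_i(\theta)+e_i$, where $h_1,\dots,h_n$ are orthonormal functions with mean 0. Imputation is as easy as before. But every unit linear combination of the $z_i$ has variance $a^2+1$, and variance only 1 given $\theta$. By (2) below, every translation group of dimension less than $n$ has relaxation time at least $a^2+1$. Some restriction on the joint distribution is therefore needed.

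The restriction that we use, log-concavity, does not return us to the linear case. Let

$$z_i=\sqrt p\,\theta_i+e_i\quad(i\le p),\qquad z_{p+1}=|\theta|^2/2+\xi, \tag{1}$$

where $\xi$ is an independent standard logistic variable. We show in Section 4.3 that this model is log-concave. It has $p+1$ slow directions, and every reparameterization of the form $z-A\theta$ has relaxation time at least $p/8$. Our main task is to bound the number of such extra directions.

## 3. THE PX-DA ALGORITHM WITH A TRANSLATION GROUP

### 3.1 The Algorithm

Write the joint posterior density as $f(\theta,z)=\exp\{-V(\theta,z)\}$. A linear subspace $G\subset R^n$ acts on $z$ by translation, and its Haar measure is Lebesgue measure. The Haar PX-DA algorithm for $G$ is as follows.

*Scheme 1:*

1. Draw $z\sim f(z|\theta)$.
2. Draw $(\theta,\alpha)\in R^p\times G$ from the density proportional to $f(\theta,z+\alpha)$, and replace $z$ by $z+\alpha$.

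Let $P$ be the orthogonal projection onto $G^\perp$, so that $r=Pz$ labels the orbit of $z$. Step 2 draws $(\theta,z)$ given $r$. The draws of $\theta$ thus form the DA chain for the pair $(\theta,r)$. Its rate $\rho$ is the squared maximal correlation of that pair (Liu, Wong, and Kong 1994), and its *relaxation time* is

$$T(G)=\frac1{1-\rho}=\sup_h\frac{\operatorname{var}h(\theta)}{E\operatorname{var}\{h(\theta)|r\}}=\sup_\phi\frac{\operatorname{var}\phi(r)}{E\operatorname{var}\{\phi(r)|\theta\}}. \tag{2}$$

Enlarging $G$ cannot increase $T(G)$, and $G=\{0\}$ gives the DA algorithm. If $g_t$ is the density of $(\theta,z)$ with respect to $f$ after $t\ge1$ iterations, then

$$\|g_t-1\|_{L^2(f)}\le e^{-(t-1)/T(G)}\|g_0-1\|_{L^2(f)}. \tag{3}$$

For an $n\times p$ matrix $A$, let $T_A$ be the relaxation time of the DA algorithm with missing data $z-A\theta$. We call this a *linear reparameterization*. If $G$ is the column space of $A$, then $r$ is a function of $z-A\theta$, so $T_A\ge T(G)$.

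### 3.2 Conditions

Put $\Delta_\delta V(\theta,z)=V(\theta,z+\delta)+V(\theta,z-\delta)-2V(\theta,z)$.

*Condition (a).* The function $V$ is convex, and it is finite exactly on $\Theta\times R^n$ for an open convex set $\Theta$.

*Condition (b).* For a positive definite matrix $H$ and a number $\kappa\ge1$,

$$\Delta_\delta V\le\delta'H\delta\quad\text{on }\Theta\times R^n,\ \text{for all }\delta, \tag{4}$$

and

$$E\operatorname{cov}(z|\theta)\preceq\kappa H^{-1}. \tag{5}$$

In Section 5 only, we strengthen (5).

*Condition (c).* With the same $H$ and $\kappa$, $\Delta_\delta V\ge\delta'H\delta/\kappa$ on $\Theta\times R^n$, for all $\delta$.

Condition (c) implies $\operatorname{cov}(z|\theta)\preceq\kappa H^{-1}$ for every $\theta$ (Brascamp and Lieb 1976). Neither (b) nor (c) bounds any derivative in $\theta$. In particular, the first example of Section 2 has $\kappa=1$ for every $B$.

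Replacing $z$ by $H^{1/2}z$, **we take $H=I$** in Sections 4 and 5. We use the notation

$$\Sigma=\operatorname{cov}\theta,\qquad\Gamma=\operatorname{cov}z,\qquad B=\operatorname{cov}(z,\theta)\Sigma^{-1},\qquad w=z-B\theta,$$

so that

$$\Gamma=B\Sigma B'+\operatorname{cov}w. \tag{6}$$

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are set to 0 beyond the size of the matrix. The letter $C$ denotes universal constants that may change from line to line.

### 3.3 Facts About Log-Concave Densities

Integrating a log-concave function over some of its arguments preserves log-concavity (Prékopa 1973). A log-concave density is bounded by $ae^{-b|x|}$ for some $a,b>0$. Let $X$ have a log-concave density $q$ on $R^d$. We call $X$ *isotropic* if it has mean 0 and covariance $I$, and we use four further facts.

(F1) There is a universal constant $K$ such that $\operatorname{var}\phi(X)\le K\lambda_1(\operatorname{cov}X)\,E|\nabla\phi(X)|^2$ for every locally Lipschitz, square-integrable $\phi$. This is the Kannan–Lovász–Simonovits inequality (Bizeul, Klartag, and Lehec 2026, thm. 1.1).

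(F2) There is a universal constant $C_0$ such that an isotropic $X$ has entropy $\operatorname{Ent}(X)=-\int q\log q\ge-d\log C_0$. This is the slicing theorem (Klartag and Lehec 2025, eqs. 3 and 6).

(F3) If $d=1$ and $X$ is isotropic, then $q\le1$ and $\Pr(X\ge0)\ge1/e$ (Lovász and Vempala 2007, sec. 5).

(F4) $\int\sqrt q\le2^d(\sup q)^{-1/2}$. To see this, integrate $q\{(x+x_0)/2\}\ge\{q(x)q(x_0)\}^{1/2}$ over $x$ and take the supremum over $x_0$.

The source of (F1) is a recent preprint. The earlier theorem of Klartag (2023) gives (F1) with $K=C\log(d+1)$. Using it instead costs a factor $\log(n+1)$ in Theorems 1 and 3, and the square of that factor in Theorems 5 and 6.

## 4. EXISTENCE OF AN EFFICIENT GROUP

### 4.1 Rate of Convergence for a Given Group

Let $\Lambda(G)=\lambda_1(P\Gamma P)$ be the largest posterior variance of $z$ in a direction orthogonal to $G$.

**Theorem 1.** Under Conditions (a) and (b), every subspace $G$ satisfies

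$$\Lambda(G)/\kappa\le T(G)\le1+K\Lambda(G).$$

Moreover, $T_A\le1+K\lambda_1\{\operatorname{cov}(z-A\theta)\}$ for every $A$.

*Proof.* The case $G=R^n$ is trivial. Otherwise, the lower bound follows from (5) on taking $\phi(r)=v'r$ in (2), with $v$ a unit vector in $G^\perp$.

For the upper bound, let $g$ be the density of $r$ on $G^\perp$. It is log-concave, and it is positive and finite everywhere. Let $q_r(\theta,\alpha)=f(\theta,r+\alpha)/g(r)$ be the conditional density on $\Theta\times G$. For $\delta\in G^\perp$, inequality (4) and the log-concavity of $g$ give

$$\int\sqrt{q_{r+\delta}\,q_{r-\delta}}\ \ge\ \frac{e^{-|\delta|^2/2}\,g(r)}{\sqrt{g(r+\delta)g(r-\delta)}}\ \ge\ e^{-|\delta|^2/2}. \tag{7}$$

Hence $\int(\sqrt{q_r}-\sqrt{q_s})^2\le|r-s|^2/4$ for all $r,s\in G^\perp$.

Take a bounded $h(\theta)$ and put $\phi(r)=\int hq_r$. Then

$$\phi(s)-\phi(r)=\int\{h-\phi(r)\}(\sqrt{q_s}+\sqrt{q_r})(\sqrt{q_s}-\sqrt{q_r}),$$

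and the Cauchy–Schwarz inequality yields

$$|\phi(s)-\phi(r)|^2\le\frac{|r-s|^2}{2}\int\{h-\phi(r)\}^2(q_r+q_s).$$

Thus $\phi$ is Lipschitz. As $s\to r$ we have $q_s\to q_r$ in $L^1$, so $|\nabla\phi(r)|^2\le\operatorname{var}(h|r)$ almost everywhere. Applying (F1) to $g$ gives

$$\operatorname{var}h=E\operatorname{var}(h|r)+\operatorname{var}\phi(r)\le\{1+K\Lambda(G)\}\,E\operatorname{var}(h|r).$$

Bounded functions are dense in $L^2$, so the upper bound follows.

Finally, $(\theta,z-A\theta)$ satisfies Conditions (a) and (b) with the same $H$ and $\kappa$. Applying the upper bound to this pair with $G=\{0\}$ gives the last claim. ∎

*Remark 1.* Unbounded curvature, as in Poisson models, adds an error term. Replace (4) by $EL<\infty$, where $L=\sup_{0<|\delta|\le1}\Delta_\delta V/|\delta|^2$. For $|\delta|\le1$, the left side of (7) is then at least $1-E(L|r)|\delta|^2/2$. The same Cauchy–Schwarz step bounds the symmetric difference quotients of $\phi$ locally in $L^2$. Because $q_r$ is $L^1$-continuous in $r$ by Scheffé's lemma, the weak gradient satisfies $|\nabla\phi|^2\le E(L|r)\operatorname{var}(h|r)$. Extending (F1) to $\phi$ by smooth approximation, we obtain

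$$\operatorname{var}h\le\{1+K\Lambda(G)\}E\operatorname{var}(h|r)+K\Lambda(G)\,E(L-1)_+\sup h^2.$$

One iteration lowers the variance of a relative density $h$ by at least $E\operatorname{var}(h|r)$ and does not raise its supremum. So if $h\le M$ initially, then the $\chi^2$ distance for $\theta$ after $t$ iterations is at most

$$M^2\big[e^{-t/\{1+K\Lambda(G)\}}+K\Lambda(G)E(L-1)_+\big].$$

### 4.2 The Number of Slow Directions

The first term of (6) has rank at most $p$. The next theorem shows that the second term has few large eigenvalues. It requires no smoothness.

**Theorem 2.** Let $(\theta,z)$ have a log-concave density with $E\operatorname{cov}(z|\theta)\preceq\kappa I$, and put $C_1=2\pi eC_0^2$. Then for $1\le j\le n$,

$$\lambda_j(\operatorname{cov}w)\le\kappa\min\big\{C_1^{\,1+p/j},\ Cp^2\big\}.$$

*Proof.* An affine change of $\theta$ leaves $\operatorname{cov}w$ unchanged, so assume that $\theta$ is isotropic. Write $\lambda=\lambda_j(\operatorname{cov}w)$. Let $s\in R^j$ consist of the first $j$ principal components of $w$, centered and scaled to have variance 1. Because $w$ is uncorrelated with $\theta$, the vector $X=(\theta,s)$ is isotropic and log-concave in dimension $d=p+j$. Also,

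$$E\operatorname{cov}(s|\theta)\preceq(\kappa/\lambda)I. \tag{8}$$

Conditioning reduces entropy, and the Gaussian distribution maximizes entropy for a given covariance. Together with (F2) and (8), these facts give

$$\begin{aligned}-d\log C_0&\le\operatorname{Ent}(\theta)+\operatorname{Ent}(s|\theta)\\&\le\operatorname{Ent}(\theta)+\operatorname{Ent}\{s-E(s|\theta)\}\le\frac d2\log(2\pi e)+\frac j2\log\frac\kappa\lambda.\end{aligned}$$

Rearranging proves the first bound.

For the second bound it suffices to take $j=1$, so that $d=p+1$. Let $q$ be the upper semicontinuous density of $X$. Put $M=\sup q$ and $D=\{q\ge e^{-4d}M\}$, which is a closed convex set. By (F4),

$$\Pr(X\notin D)\le e^{-2d}\sqrt M\int\sqrt q\le(2/e^2)^d<.08.$$

By (F3), $\Pr(v'X\ge1/10)\ge1/e-1/10>.08$ for every unit vector $v$. The separating hyperplane theorem therefore shows that $D$ contains the ball of radius $1/10$ about 0. For $|t|\le1/10$, log-concavity now gives

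$$q\{(1-1/d)(\theta,s)+(0,t)/d\}\ge q(\theta,s)^{1-1/d}(e^{-4d}M)^{1/d}\ge e^{-4}q(\theta,s).$$

So the marginal density of $\theta$, evaluated at $(1-1/d)\theta$, is at least $(5e^4d)^{-1}\sup_sq(\theta,s)$. Integrating over $\theta$ and using $(1-1/d)^{-p}\le e$, we find that

$$E\sup_sq(s|\theta)=\int\sup_sq(\theta,s)\,d\theta\le5e^5d.$$

A univariate density bounded by $m$ has variance at least $1/(12m^2)$. By Jensen's inequality, $E\operatorname{var}(s|\theta)\ge1/(Cd^2)$. Comparison with (8) gives $\lambda\le C\kappa p^2$. ∎

Let $G_k$ be the span of $k$ leading eigenvectors of $\Gamma$, with $G_k=R^n$ when $k\ge n$. The following is our main result.

**Theorem 3.** Under Conditions (a) and (b),

$$T(G_{2p})\le C\kappa.$$

More generally, for every $k\ge p$,

$$T(G_k)\le1+K\kappa\min\big\{C_1^{\,1+p/(k-p+1)},\ Cp^2\big\}. \tag{9}$$

The linear reparameterization $w=z-B\theta$ satisfies $T_B\le C\kappa p^2$.

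*Proof.* By (6) and Weyl's inequality,

$$\Lambda(G_k)=\lambda_{k+1}(\Gamma)\le\lambda_{k-p+1}(\operatorname{cov}w).$$

Theorems 1 and 2 then give (9). For $k=2p$ the exponent of $C_1$ is less than 2. The bound on $T_B$ follows from the last claim of Theorem 1 and the case $j=1$ of Theorem 2. ∎

*Remark 2.* Any $G$ of dimension $k$ has $\Lambda(G)\ge\lambda_{k+1}(\Gamma)$, so Theorem 1 gives $T(G_k)\le1+K\kappa T(G)$. Thus, in each individual model, $G_k$ is within a factor $C\kappa$ of the best translation group of its dimension.

*Remark 3.* A rough estimate of $\Gamma$ is enough. If $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$, then the span of $k$ leading eigenvectors of $\hat\Gamma$ has $\Lambda\le2\lambda_{k+1}(\hat\Gamma)\le4\lambda_{k+1}(\Gamma)$. Hence (9) holds for that span with $4K$ in place of $K$.

### 4.3 Sharpness

**Theorem 4.** For each $p$, there are models satisfying Conditions (a) and (b) with the following properties.

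1. Given $t>0$, there is a model with $\kappa=1$ in which $T(G)\ge t$ whenever $\dim G<p$.
2. Given $1\le j\le p$, there is a model with $\kappa=4$ in which $T(G)\ge p/(8j)$ whenever $\dim G<p+j$. For $j=1$, it also has $T_A\ge p/8$ for every $A$.
3. Given $\kappa>1$ and $k\ge0$, there is a model with this $\kappa$ in which $T(G)\ge\kappa$ whenever $\dim G\le k$.

*Proof.* For part 1, take the first example of Section 2 with $n=p$ and $B=\sqrt t\,I$, and apply Theorem 1.

For part 2, let $\theta\sim N(0,I)$, and choose $j$ disjoint blocks of $b=\lfloor p/j\rfloor$ of its coordinates. Let $Q_l$ be half the sum of squares over block $l$. Define $z_1,\dots,z_p$ as in (1), and let $z_{p+l}=Q_l+\xi_l$ with independent standard logistic $\xi_l$.

The negative log-density of $\xi_l$ is the even function $\psi(t)=2\log(1+e^t)-t$. Hence

$$Q_l+\psi(z_{p+l}-Q_l)=z_{p+l}+2\log\{1+\exp(Q_l-z_{p+l})\},$$

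which is jointly convex. The remaining terms of $V$ are convex quadratics, so Condition (a) holds. Since $\psi''\le1/2$ and $\operatorname{var}\xi_l=\pi^2/3$, Condition (b) holds with $H=I$ and $\kappa=4$.

The matrix $\Gamma$ is diagonal of size $p+j$, with entries $p+1$ and $b/2+\pi^2/3$. Each entry is at least $(b+1)/2\ge p/(2j)$. Theorem 1 gives the bound on $T(G)$. The bound on $T_A$ follows because the column space of $A$ has dimension at most $p$.

For part 3 we may take $p=1$, since independent Gaussian parameters can be appended. Fix $\kappa_0$ with $\max(1,\kappa-1)<\kappa_0<\kappa$, and put $a=(n/\kappa_0)^{1/2}$. On $R\times R^n$, let

$$f_0(\theta,z)\propto\exp\{-(|z|-\theta)_+^2/2-a\theta\}.$$

Under $f_0$, the vector $z$ is spherically symmetric, and $U=|z|$ has the gamma distribution with shape $n$ and rate $a$. The variable $\xi=U-\theta-a$ is independent of $z$. Its density is proportional to $e^{-\xi^2/2}$ for $\xi\ge-a$ and to $e^{a\xi+a^2/2}$ for $\xi<-a$.

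Let $n\to\infty$. Then $\xi$ tends to $N(0,1)$ in distribution and in second moment. It follows that $\theta-(n/a-a)$ tends in distribution to $N(0,\kappa_0+1)$. Because $\kappa_0>1$, we have $n/a-a\to\infty$, so the event $\theta>0$ has probability tending to 1.

Let $f$ be $f_0$ conditioned on that event. It satisfies Condition (a). For $\theta>0$, the function $(|z|-\theta)_+^2/2$ is half the squared distance from $z$ to a ball. Its gradient in $z$ is 1-Lipschitz, which gives (4) with $H=I$. Also $E_fzz'\preceq\{\kappa_0+o(1)\}I$, which gives (5) for large $n$.

Now let $\dim G\le k$ and put $\beta=1-|r|^2/U^2$. Under $f_0$, spherical symmetry shows that $\beta$ is independent of $U$ and that $E\beta^2\le k(k+2)/\{n(n+2)\}$. Since $0\le U-|r|\le U\beta$ and $EU^2=\kappa_0(n+1)$, we have $E(U-|r|)^2\to0$ uniformly in $G$. Therefore

$$E_f\operatorname{var}(\theta|r)\le E_f(\theta-|r|+a)^2=E_f(U-|r|-\xi)^2\le1+o(1).$$

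On the other hand, convergence in distribution gives $\liminf\operatorname{var}_f\theta\ge\kappa_0+1>\kappa$. Taking $h(\theta)=\theta$ in (2) completes the proof. ∎

Theorems 3 and 4 locate two thresholds for the worst case. A bound that depends only on $p$ and $\kappa$ becomes possible exactly at group dimension $p$. A bound that is also free of $p$ holds at dimension $\lceil(1+\epsilon)p\rceil$ for every fixed $\epsilon>0$, and it fails at dimension $p+o(p)$.

## 5. LETTING THE SAMPLER FIND THE GROUP

### 5.1 Flat Directions at a Single Point

The group $G_{2p}$ depends on an $n\times n$ posterior covariance matrix. We now construct a group from the behavior of $V$ around one point $x=(\theta,z)\in\Theta\times R^n$. Let $\mathcal D(x)$ be the closure of

$$\{d\in R^{p+n}:V(x+d)+V(x-d)-2V(x)\le1\}.$$

This set is compact, convex, and symmetric, and it has 0 in its interior. It is therefore the unit ball of a norm, which we denote by $\gamma_x$.

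Choose points $(u_i,b_i)\in\mathcal D(x)$, $i=1,\dots,p$, with $u_i\in R^p$ and $b_i\in R^n$, such that

$$\text{every }(u,b)\in\mathcal D(x)\text{ has }u=\sum_ic_iu_i\text{ with all }|c_i|\le2. \tag{10}$$

By Cramer's rule, (10) holds whenever $|\det(u_1,\dots,u_p)|$ exceeds half of its maximum. Taking the first such tuple in a list of rational tuples gives a choice that is measurable in $x$. Alternatively, the barycentric spanner algorithm of Awerbuch and Kleinberg (2008) achieves (10) with $O\{p^2\log(2p)\}$ linear optimizations over $\mathcal D(x)$. Fix any measurable choice and set

$$G(x)=\operatorname{span}(b_1,\dots,b_p).$$

The construction uses only the complete-data density. It involves no integration and no knowledge of $H$.

**Theorem 5.** Suppose that Conditions (a), (b), and (c) hold and that $x\sim f$. With probability at least .99,

$$T\{G(x)\}\le T_*=C\kappa^2p^9.$$

The proof shows that the regression directions $(u,Bu)$ are flat at most points. This requires a reversal of the Cramér–Rao inequality that does not depend on the dimension of the missing data.

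**Lemma 1.** Let $(\theta,w)$ have any log-concave density $q$ on $R^p\times R^n$. Put $S=E\operatorname{cov}(\theta|w)$ and

$$W(u)=\iint\min\{q(\theta,w),q(\theta+u,w)\}\,d\theta\,dw.$$

Then $1-W(u)\le Cp\log(2p)\,(u'S^{-1}u)^{1/2}$ for all $u\in R^p$.

*Proof.* The function $W$ is even and continuous, equals 1 at 0, and vanishes at infinity. It is log-concave by Prékopa's theorem. Thus $\{W\ge1/e\}$ is the unit ball of a norm $\|\cdot\|$; let $\omega$ be its volume. Log-concavity along rays gives $W(u)\ge e^{-\|u\|}$ for $\|u\|\le1$ and $W(u)\le e^{-\|u\|}$ for $\|u\|\ge1$. In particular,

$$1-W(u)\le\|u\|\quad\text{for all }u. \tag{11}$$

Let $q_w$ be the conditional density of $\theta$ given $w$. Put $M_w=\sup q_w$ and $W_w(u)=\int\min\{q_w(\theta),q_w(\theta+u)\}\,d\theta$. Then $W=EW_w$, and (F4) gives

$$\int W_w(u)\,du\le\Big(\int\sqrt{q_w}\Big)^2\le4^p/M_w.$$

Fix $0<\epsilon\le1$ and put $m=2(4/\epsilon)^p/\omega$. If $M_w>m$, then the average of $1-W_w$ over $\{\|u\|\le\epsilon\}$ is at least $1/2$. By (11), the expectation of that average is at most $\epsilon$. Hence $\Pr(M_w>m)\le2\epsilon$.

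Given $w$, draw $\theta$ and $\tilde\theta$ independently from $q_w$. The conditional density of $\tilde\theta-\theta$ is at most $M_wW_w$. Since $\int e^{-\|u\|/2}du=2^pp!\,\omega$, for $t\ge1$ we have

$$\Pr(\|\tilde\theta-\theta\|>t)\le2\epsilon+m\int_{\|u\|>t}e^{-\|u\|}du\le2\epsilon+2(8p/\epsilon)^pe^{-t/2}.$$

Choose $\epsilon=e^{-t/(4p)}$. For $t\ge8p\log(8p)$ the right side is at most $4e^{-t/(8p)}$. Consequently,

$$E\|\tilde\theta-\theta\|^2\le Cp^2\log^2(2p).$$

Given $u$, choose $\ell$ such that $\ell'u=\|u\|$ and $|\ell'v|\le\|v\|$ for all $v$. Then $2\ell'S\ell\le E\|\tilde\theta-\theta\|^2$ and $\|u\|^2\le(\ell'S\ell)(u'S^{-1}u)$. The lemma follows from (11). ∎

*Proof of Theorem 5.* Let $P_x$ be the projection onto $G(x)^\perp$. For $(u,b)\in\mathcal D(x)$, property (10) shows that $(0,b-\sum c_ib_i)$ lies in $(2p+1)\mathcal D(x)$. By Condition (c), every $(0,\delta)\in\mathcal D(x)$ has $|\delta|^2\le\kappa$. By homogeneity,

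$$|P_xb|\le(2p+1)\sqrt\kappa\,\gamma_x(u,b)\quad\text{for all }(u,b)\in R^{p+n}. \tag{12}$$

Let $a_1,\dots,a_p$ be the columns of $\Sigma^{1/2}$, and put $v_i=(a_i,Ba_i)$. Apply Lemma 1 with $w=z-B\theta$. Linear functions in (2) give $S\succeq\Sigma/T_B$, so Theorem 3 gives $a_i'S^{-1}a_i\le C\kappa p^2$.

A shift of $(\theta,w)$ by $(a_i,0)$ is a shift of $x$ by $v_i$. Thus, with $N=C\sqrt\kappa\,p^2\log(2p)$, for every $t>0$,

$$E\big[1-e^{-\{V(x\pm v_i/t)-V(x)\}}\big]_+=1-W(a_i/t)\le N/t.$$

If $\gamma_x(v_i)>t$, then one of the two differences $V(x\pm v_i/t)-V(x)$ exceeds $1/2$. Because $1-e^{-1/2}>1/3$, it follows that $\Pr\{\gamma_x(v_i)>t\}\le6N/t$. Integrating this bound gives $E\min\{\gamma_x(v_i),t\}^2\le12Nt$. By Markov's inequality,

$$\Pr\Big\{\sum_i\gamma_x(v_i)^2\ge t^2\Big\}=\Pr\Big[\sum_i\min\{\gamma_x(v_i),t\}^2\ge t^2\Big]\le\frac{12pN}t.$$

Take $t=1200pN$. With probability at least .99, equations (6) and (12) and Theorem 2 give

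$$\begin{aligned}\Lambda\{G(x)\}&\le\lambda_1(\operatorname{cov}w)+\sum_i|P_xBa_i|^2\\&\le C\kappa p^2+(2p+1)^2\kappa t^2\le C\kappa^2p^8\log^2(2p).\end{aligned}$$

Since $\log^2(2p)\le Cp$, the result follows from Theorem 1. ∎

### 5.2 A Sampler That Builds Its Own Groups

Using $G(x)$ to move $x$ itself need not preserve $f$. We therefore keep $m+1$ copies $x^{(0)},\dots,x^{(m)}$ of the state and let each copy borrow its group from the others.

*Scheme 2:* For $i=0,\dots,m$ in turn:

1. Form $G=\sum_{l\ne i}G(x^{(l)})$, which has dimension at most $mp$.
2. Update $x^{(i)}$ by $t$ iterations of Scheme 1 with this group.

Given the other copies, each update preserves $f$. So Scheme 2 preserves the product of $m+1$ copies of $f$, for any $m$ and $t$.

**Lemma 2.** Suppose that Conditions (a), (b), and (c) hold, and let $t=1+\lceil mT_*\rceil$. Suppose that the copies start independently, each with density at most $e^2f$. After one pass of Scheme 2, their joint law is within total variation distance $3(m+1)e^{-m}$ of that of $m+1$ independent draws from $f$.

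*Proof.* Consider the update of copy $i$, applied to any product law whose factors are at most $e^2f$. By Theorem 5, the probability that all of the other copies have $T\{G(x^{(l)})\}>T_*$ is at most $(e^2/100)^m\le e^{-m}$.

Outside this event, $T(G)\le T_*$. Then (3) shows that the conditional law of the updated copy is within total variation distance $(e/2)e^{-m}$ of $f$.

The resulting joint law is therefore within $3e^{-m}$ of the product law in which factor $i$ has been replaced by $f$. That product again satisfies the hypothesis. Markov kernels do not increase total variation distance, so the errors of the $m+1$ updates add. ∎

The scheme can be started without a posterior draw. Let $f(\theta)$ be the marginal posterior density, and fix $0<\epsilon<1$. Suppose that we have a point $\theta_0$ and radii $R_0<R_1$ such that

- $f(\theta_0)\ge e^{-p}\sup f(\theta)$;
- $f(\theta)$ is positive and varies by a factor of at most 2 on $\{|\theta-\theta_0|<R_0\}$;
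- $\Pr(|\theta-\theta_0|\ge R_1)\le\epsilon/2$.

These requirements concern only the observed-data posterior. Put

$$J=\left\lceil\frac{\log(R_1/R_0)}{\log(1+1/p)}\right\rceil,\qquad m=\left\lceil2\log\frac{12(J+1)}\epsilon\right\rceil,\qquad t=1+\lceil mT_*\rceil.$$

Let $\mathcal B_j$ be the open ball of radius $R_0(1+1/p)^j$ about $\theta_0$, and let $f_j$ be the joint posterior conditioned on $\theta\in\mathcal B_j$.

**Theorem 6.** Suppose that Conditions (a), (b), and (c) hold, with $\theta_0$, $R_0$, and $R_1$ as above. Start the copies independently, with $\theta$ uniform on $\mathcal B_0$ and $z\sim f(z|\theta)$. Run one pass of Scheme 2 for each of the targets $f_0,\dots,f_J$ in turn. Then the law of $x^{(0)}$ is within total variation distance $\epsilon$ of $f$. The total number of iterations of Scheme 1 is at most

$$C\kappa^2p^9J\log^2(2J/\epsilon),\qquad\text{where }J\le1+2p\log(R_1/R_0).$$

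*Proof.* Restricting $\theta$ to a ball preserves log-concavity and does not change $f(z|\theta)$. Since Condition (c) implies (5), each $f_j$ satisfies all three conditions with the same $\kappa$.

Put $c=p/(p+1)$. By log-concavity,

$$f\{\theta_0+c(\theta-\theta_0)\}\ge f(\theta)^cf(\theta_0)^{1-c}\ge f(\theta)/e.$$

Integrating over $\mathcal B_j$ and using $c^p\ge1/e$ gives $\Pr(\theta\in\mathcal B_{j-1})\ge e^{-2}\Pr(\theta\in\mathcal B_j)$. Hence $f_{j-1}\le e^2f_j$. The initial density of each copy is at most $2f_0$.

Lemma 2 thus applies to the first pass. It also applies to each later pass when that pass is started from independent draws from the previous target. Adding the errors gives a total of at most

$$3(J+1)(m+1)e^{-m}\le6(J+1)e^{-m/2}\le\epsilon/2.$$

Finally, $f_J$ is within $\epsilon/2$ of $f$, and the number of iterations is $(J+1)(m+1)t$. ∎

## 6. AN EXAMPLE: LOGISTIC REGRESSION WITH RANDOM INTERCEPTS

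Suppose that cluster $i$ contains $n_i$ binary responses, with success probabilities $\mu_{il}$ given by

$$\operatorname{logit}\mu_{il}=X_{il}'\theta+z_i,\qquad z_i\sim N(0,\tau^2)\ \text{independently}.$$

Let $\tau$ be known, and give $\theta$ any log-concave prior that makes the posterior proper. Then Condition (a) holds.

The $z_i$ are independent given $\theta$, and the Hessian of $V$ in $z$ is diagonal. Its entries are $\tau^{-2}+n_i\bar v_i$, where $\bar v_i$ is the cluster average of $\mu_{il}(1-\mu_{il})$. So (4) holds with $H=\operatorname{diag}(\tau^{-2}+n_i/4)$. The Brascamp–Lieb inequality gives (5) with

$$\kappa=\max_iE\,\frac{\tau^{-2}+n_i/4}{\tau^{-2}+n_i\bar v_i}\le\max_iE\min\Big\{1+\frac{n_i\tau^2}4,\ \frac1{4\bar v_i}\Big\}. \tag{13}$$

By Theorem 3, a translation group of dimension at most $2p$ has relaxation time at most a universal multiple of (13). This is bounded as long as each cluster either has bounded $n_i\tau^2$ or has bounded $E(1/\bar v_i)$, meaning that its fitted probabilities are not all extreme. Weakly and strongly informative clusters, which call for opposite centerings, may be mixed in any proportions. The bound is nonasymptotic and places no further restriction on the covariates or the number of clusters.

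## 7. DISCUSSION

For Gaussian posteriors, the removal of dependence by partial centering is classical (see Papaspiliopoulos et al. 2007). If the *entire* Hessian of $V$ lies between two multiples of a fixed matrix, then a linear reparameterization followed by the Gibbs sampling bounds of Ascolani, Lavenant, and Zanella (2024) gives a dimension-free rate. Theorem 3 needs no such comparison with a Gaussian model. Part 2 of Theorem 4 shows that under our conditions linear reparameterization cannot replace expansion. Ascolani and Zanella (2024) obtained bounded mixing times for hierarchical models as the number of clusters grows, with $p$ and the data-generating model fixed. Gorinova, Moore, and Hoffman (2019) selected partial centerings automatically by a variational criterion.

Several of our tools have precedents. The upper bound in Theorem 1 has the same form as the bound of Klartag and Ordentlich (2024) for additive Gaussian noise. Theorem 2 is close in spirit to the work of Eldan and Klartag (2014), who related near-equality in the Brunn–Minkowski inequality to covariances. The overlap function in Lemma 1 is a version of the covariogram studied by Schmuckenschläger (1992). Taking directions from other copies of a chain goes back to Gilks, Roberts, and George (1994), and Liu, Liang, and Wong (2000) combined it with local optimization. The growing balls in Theorem 6 follow Dyer, Frieze, and Kannan (1991).

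Our bounds count iterations, with the conditional draws and optimizations treated as exact. Step 2 of Scheme 1 need not be a conjugate draw. For $G_{2p}$ it is a log-concave sampling problem in at most $3p$ dimensions whose log-density is explicit, whereas evaluating $f(\theta)$ requires an $n$-dimensional integral. We have not optimized the exponents in Section 5, and they are too large to guide tuning in practice. For groups of dimension $p+o(p)$, a gap remains between the upper bound (9) and the lower bound in Theorem 4.

The conditions exclude discrete missing data, most models with unknown variance components, and hard constraints on $z$ such as those in the probit example of Liu and Wu. The second example of Section 2 and part 3 of Theorem 4 show that, for translation groups, neither log-concavity nor the dependence on $\kappa$ can simply be dropped. Whether a comparable existence theorem holds for scale and other nontranslation groups remains open.
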